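\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title{Exact spectral moments of random stochastic matrices from compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_{ij}=|U_{ij}|^2$, with $U$ Haar distributed on the orthogonal, unitary or symplectic group. We obtain $\langle\tr M^n\rangle$ for every $n$ and every dimension, as a finite sum involving Jack superpolynomials, and we solve the two enumeration problems that Oliveira and Novaes attached to these moments. Behind these results is a duality, valid for isotropy representations of symmetric spaces in general: the average ratio of two characteristic polynomials equals an average over a random walk on the Weyl group. For the unitary group we also compute the average product of two characteristic polynomials. For large dimension it agrees with the real Ginibre one on the scale of the eigenvalue spacing, up to an explicit slowly varying factor. For the circular ensembles we find the average characteristic polynomial.
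\end{abstract}

\section{Introduction}

A Markov chain on $N$ states is specified by a stochastic matrix $M$, and its relaxation is governed by the eigenvalues of $M$ other than the Perron-Frobenius eigenvalue $1$. The simplest functions of the spectrum are the traces $\tr M^n$, which add up the probabilities of return after $n$ steps.

The circular law is known for random stochastic matrices with independent rows \cite{bcc} and for the uniform bistochastic matrix \cite{nguyen}. Quantum graphs \cite{ks,tanner} lead to a different ensemble, in which $M_{ij}=|U_{ij}|^2$ for a Haar unitary $U$. Berkolaiko \cite{berk} used low moments to show that its second eigenvalue tends to zero, and \.Zyczkowski, Ku\'s, S\l omczy\'nski and Sommers \cite{zycz} studied its spectrum at finite $N$.

Oliveira and Novaes \cite{ON} extended this construction to the other classical groups and to symmetric spaces, and conjectured Ginibre or Wigner statistics for large $N$. They proposed the spectral moments as a route to exact results. With Weingarten functions they reduced these moments to enumeration problems, which combine a condition on cycle type with a condition on the number of orbits of a permutation group. By computer enumeration they reached $n=5$ for the unitary and orthogonal groups. For the symplectic group they reached $n=2$.

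We find $\langle\tr M^n\rangle$ for all $n$ and $N$, for the three groups. The idea is to let $M$ act on polynomial differential forms, because $\tr M^n$ is an alternating sum of traces of this action. The Haar average of the action turns out to be Dunkl's intertwining operator. This operator can be realized by a random walk on the Weyl group, which gives a duality between Lie-stochastic matrices and random transpositions. It can also be evaluated with Jack superpolynomials, which gives the moments.

Several ingredients have a history. On functions, the average is the Harish-Chandra--Itzykson--Zuber integral \cite{HC,IZ}, whose relation to Dunkl theory is well known \cite{dejeu}. Correlators in the unitary integral were computed in \cite{morozov,EP} and were recently related to non-symmetric polynomials \cite{ward}. For $S_3$, Dunkl \cite{dunkl95} wrote the intertwining operator as an integral over unistochastic matrices. Our Lemma~\ref{norms} is close in spirit to the restriction theorems of Michor \cite{michor} and Oda \cite{oda}. The recursion behind the random walk is due to Dunkl, and was expanded as a sum over paths in \cite{DDY}. Jack superpolynomials are due to Desrosiers, Lapointe and Mathieu \cite{DLM1,DLM2,DLM3}, and the decomposition used in Section 6 goes back to Kostant \cite{kostant}. As far as we know, the resulting spectral and enumerative formulas are new.

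The ensembles are defined in Section 2 and the results are stated in Section 3. Section 4 collects the facts we quote. Moments for the groups are computed in Section 5, and characteristic polynomials in Section 6. In Section 7 we solve the first two of the seven combinatorial problems listed in \cite{ON}. The other five, which concern singular values and symmetric ensembles, remain open. Section 8 treats large $N$. We make no claim about limiting eigenvalue distributions.

\section{Lie-stochastic ensembles}

As in \cite{ON}, the ensembles $\Sigma_O$, $\Sigma_U$ and $\Sigma_S$ consist of the matrices $M_{ij}=|U_{ij}|^2$ with $U$ Haar distributed on $O(N)$, $U(N)$ and $Sp(2N)$. The ensembles $\Sigma_{AI}$ and $\Sigma_{AII}$ come from $U=VJV^T$, where $V$ is Haar distributed on $U(N)$ and $J$ is a fixed unitary matrix, symmetric for AI and antisymmetric for AII. Their laws do not depend on the choice of $J$. For AII our $N$ is the size of the matrix, and is even.

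Averages are denoted by $\langle\cdot\rangle$. We write $M'$ for the restriction of $M$ to vectors of zero sum, so that the reduced moments are $m_n=\langle\tr M'^{\,n}\rangle=\langle\tr M^n\rangle-1$.

The three groups fit into a common scheme. Let $K$ be a maximal compact subgroup of $GL_N(\mathbb R)$, $GL_N(\mathbb C)$, $GL_N(\mathbb H)$, or of a connected semisimple Lie group with finite centre. Let $\mathfrak k\oplus\fp$ be the Cartan decomposition, $\fa\subset\fp$ a maximal abelian subspace, and $\pr:\fp\to\fa$ the orthogonal projection. For $g$ Haar distributed on $K$, define a random linear map of $\fa$ by
\be\label{general} Mx=\pr(g\cdot x).\ee
Let $W$ be the Weyl group. For each reflection $s_\alpha\in W$, let $2k_\alpha$ be the total multiplicity of the positive roots proportional to $\alpha$. Sums and products over $\alpha$ have one term for each reflection.

For $\Sigma_O$ and $\Sigma_U$, the space $\fp$ consists of real symmetric or Hermitian matrices, and $\fa$ of the diagonal ones. A matrix from $\Sigma_S$ preserves the vectors of the form $(x,x)$ and those of the form $(x,-x)$, so it splits as $M_+\oplus M_-$. The block $M_\pm$ is of the form (\ref{general}), with $\fp$ the Hermitian matrices that are self-dual ($+$) or anti-self-dual ($-$). The data are as follows.
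\begin{center}
\begin{tabular}{c|cccc}
 & $\Sigma_O$ & $\Sigma_U$ & $M_+$ & $M_-$\\ \hline
$W$ & $S_N$ & $S_N$ & $S_N$ & signed permutations\\
$k_\alpha=k$ & $1/2$ & $1$ & $2$ & $1$
\end{tabular}
\end{center}
We call the first three cases type A. The Jack parameter is $\gamma=1/k$.

\section{Exact results}

Let $(w_t)_{t\ge0}$ be the random walk on $W$ that starts from a uniform element and is multiplied by each reflection $s_\alpha$ at rate $k_\alpha$. Put
\be B=\int_0^\infty e^{-t}w_t\,dt.\ee
In type A this is a bistochastic matrix, the discounted time average of the random transposition shuffle.

\begin{theorem}\label{duality}
For every ensemble of the form (\ref{general}) and all $p,q\ge 0$,
\be\label{dual}\langle{\rm Sym}^pM\otimes\wedge^qM\rangle=\langle{\rm Sym}^pB\otimes\wedge^qw_0\rangle.\ee
In particular, for linear maps $X,Y$ of $\fa$ with $\|Y\|<1$,
\be\label{ratio}\left\langle\frac{\det(1-XM)}{\det(1-YM)}\right\rangle=\left\langle\frac{\det(1-Xw_0)}{\det(1-YB)}\right\rangle.\ee
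\end{theorem}

A \emph{marked partition} $\Lambda=(\lambda,R)$ is a partition $\lambda$ together with a set $R$ of removable corners of its diagram. A row is marked if it ends in a cell of $R$. We put $\lambda^-=\lambda\setminus R$, and we let $u_a$ be the number of unmarked rows of length $a\ge1$. With $a_\lambda(s)$ and $l_\lambda(s)$ the arm and leg of a cell, define
\begin{align}
c^\gamma_\lambda(N)&=\prod_{(i,j)\in\lambda}\big(N+\gamma(j-1)-(i-1)\big),\\
j_\Lambda&=\gamma^{|R|}\prod_{s\in\lambda^-}\frac{l_\lambda(s)+\gamma(a_{\lambda^-}(s)+1)}{l_{\lambda^-}(s)+1+\gamma a_\lambda(s)},\\
v_\Lambda(N)&=\frac{N(N-1)\cdots(N-\ell(\lambda)+1)}{\prod_a u_a!}\prod_i\lambda^-_i!.
\end{align}
Define $\tilde v_\Lambda$ like $v_\Lambda$, with $\lambda_i^-!$ replaced by $(2\lambda_i)!$ for an unmarked row and by $4(2\lambda_i-1)!$ for a marked one.

Let $b_{\Lambda\Theta}$ be the monomial coefficients of the Jack superpolynomials, recalled in Section 4. They generalize the Kostka numbers and do not depend on $N$. The following are polynomials in $N$, the second one taken at $\gamma=1$:
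\begin{align}
\Phi^\gamma_\lambda(N)&=\gamma^{|\lambda|}\sum_{\Lambda=(\lambda,R)}\frac{(-1)^{|R|-1}|R|}{j_\Lambda}\sum_\Theta b_{\Lambda\Theta}^2\,v_\Theta(N),\\
\Psi_\lambda(N)&=4^{-|\lambda|}\sum_{\Lambda=(\lambda,R)}\frac{(-1)^{|R|-1}|R|}{2^{|R|}j_\Lambda}\sum_\Theta b_{\Lambda\Theta}^2\,\tilde v_\Theta(N).
\end{align}

\begin{theorem}\label{moments}
Let $n,N\ge1$. For $\Sigma_O$, $\Sigma_U$ and $M_+$, with $\gamma=2$, $1$ and $1/2$ respectively,
\be\label{momA}\langle\tr M^n\rangle=\sum_{\lambda\vdash n,\ \ell(\lambda)\le N}\frac{\Phi^\gamma_\lambda(N)}{c^\gamma_\lambda(N)}.\ee
The moments of $\Sigma_S$ are the sums of those of $M_+$ and $M_-$. The odd moments of $M_-$ vanish, and
\be\label{momC}\langle\tr M_-^{2n}\rangle=\sum_{\lambda\vdash n,\ \ell(\lambda)\le N}\frac{\Psi_\lambda(N)}{c^1_\lambda(N)\,c^1_\lambda(N+1/2)}.\ee
\end{theorem}

When fully expanded, these sums have $e^{O(\sqrt n)}$ terms. The Weingarten expansion for $\Sigma_U$ has $n!^2$.

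We turn to the enumeration problems of \cite{ON}. Fix an $n$-cycle $\pi$. Let $F^U_n(m,\mu)$ count the pairs $(\sigma,\tau)\in S_n^2$ that generate a group with $m$ orbits and for which $\pi^{-1}\sigma^{-1}\pi\tau$ has cycle type $\mu$. Let $F^O_n(m,\mu)$ count the pairs $(\sigma,\tau)$ of perfect matchings of $\mathbb Z/2n$ with the following two properties. The cycles of $\sigma\cup\tau$ have lengths $2\mu_1,2\mu_2,\ldots$, and the union of $\tau$, the translate $\sigma+2$ and the matching $\{1,2\},\{3,4\},\ldots$ has $m$ components.

\begin{theorem}\label{enum}
Let $p_\mu$ be the power sums and $J^\gamma_\lambda$ the Jack polynomials, normalized so that $p_1^n$ has coefficient $1$. With $\gamma=1$ for $F^U_n$ and $\gamma=2$ for $F^O_n$,
\be\label{enumeq}\sum_{\mu\vdash n}\sum_{m=1}^nF_n(m,\mu)\,N^mp_\mu=\sum_{\lambda\vdash n}\Phi^\gamma_\lambda(N)\,J^\gamma_\lambda.\ee
\end{theorem}

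Our next result concerns determinants. Let $h_{ij}$ be the hook lengths of $\lambda\vdash q$, and let ${\rm Pl}(\lambda)=q!/\prod h_{ij}^2$ be the Plancherel measure. For $0\le q<N$ put
\be\kappa_q=\sum_{\lambda\vdash q}{\rm Pl}(\lambda)\prod_{(i,j)\in\lambda}\Big(1-\frac{h_{ij}^2}{N^2}\Big)^{-1}.\ee
We write $e_q(X)$ and $h_p(X)$ for the elementary and complete symmetric functions of the eigenvalues of $X$.

\begin{theorem}\label{dets}
(a) For $\Sigma_U$, in any orthonormal basis, the product of two different minors of $M'$ has average zero, and a minor of order $q$ has mean square $q!N^{-2q}\kappa_q$. Hence $\langle e_q(M'M'^T)\rangle=\binom{N-1}{q}^2q!N^{-2q}\kappa_q$, and
\be\label{two}C_M(z,y):=\langle\det(z-M')\det(\bar y-M')\rangle=\sum_{q=0}^{N-1}\binom{N-1}{q}\frac{q!\,\kappa_q}{N^{2q}}(z\bar y)^{N-1-q}.\ee
(b) Let $\epsilon=1$ for $\Sigma_{AI}$ and $\epsilon=-1$ for $\Sigma_{AII}$. For $1\le q<N$,
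\be\label{circ}\langle e_q(M')\rangle=\frac{(N-1)!}{(N-1-q)!}\sum_{\lambda=\lambda'\vdash q}\ \prod_{i}\frac1{h_{ii}(h_{ii}+\epsilon N)}\prod_{i<j}\frac1{h_{ij}^2(h_{ij}^2-N^2)},\ee
where the sum is over self-conjugate partitions and the products are over their cells.
\end{theorem}

Finally, the exact formulas give the following asymptotics.

\begin{theorem}\label{asym}
(a) Fix $n\geq 2$ and let $N\to\infty$. In type A,
\be m_n=(kN)^{-n/2}\big(1+O(1/N)\big)\ \ (n\text{ even}),\qquad m_n=O(N^{-(n+3)/2})\ \ (n\ge5\text{ odd}).\ee
For $\Sigma_S$ and even $n$, one has $m_n\sim2(2N)^{-n/2}$.

(b) Let $C_G$ be defined as in (\ref{two}) for a real Ginibre matrix $G$ of size $N-1$, with entries of variance $N^{-2}$. For $\Sigma_U$, uniformly in $z,y\in\mathbb C$,
\be\label{gin}C_M(z,y)=e^{\frac32(1-N|z|^2)_+^2}\,C_G(z,y)+o\Big(\sqrt{C_G(z,z)C_G(y,y)}\Big).\ee
\end{theorem}

The even moments in type A are asymptotically those of a real Ginibre matrix with spectral radius $(kN)^{-1/2}$. For $\Sigma_S$ they are twice the Ginibre value, because there are two blocks. Part (b) identifies the normalized two-point function on the scale $|z-y|\sim1/N$, in the bulk and at the edge.

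\section{Algebraic preliminaries}

\subsection{Differential forms}

Let $\A^{p,q}(E)$ be the space of $q$-forms on a Euclidean space $E$ whose coefficients are homogeneous polynomials of degree $p$. We call $p+q$ the total degree, and write $\A(E)$ for the direct sum of these spaces. A linear map $X$ acts by the pull-back $X^*$. If $X$ maps $E$ to itself, the trace of $X^*$ on $\A^{p,q}(E)$ is $h_p(X)e_q(X)$. Differentiating $\log\det(1-zX)$ gives
\be\label{newton}\tr X^n=\sum_{q=1}^n(-1)^{q-1}q\,h_{n-q}(X)e_q(X).\ee

The Fischer product $(\cdot,\cdot)_0$ makes the monomials $x^a\,dx_I$ orthogonal, with squared norm $\prod a_i!$. The adjoint of $X^*$ is $(X^T)^*$. The adjoint of the exterior derivative $d$ is the contraction $\iota$ with the Euler field $\sum x_i\partial_i$.

We use three standard facts about the setting of Section 2 \cite{helgason}.
\begin{itemize}
\item Every $K$-orbit in $\fp$ meets $\fa$, and every element of $W$ is induced by an element of $K$.
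\item Restriction is an isomorphism from $K$-invariant polynomials on $\fp$ to $W$-invariant polynomials on $\fa$. The gradient of a $K$-invariant polynomial maps $\fa$ into $\fa$.
\item The integral of a $K$-invariant function against the standard Gaussian measure $\nu$ on $\fp$ equals its integral against the probability measure $\nu_k\propto e^{-|x|^2/2}\prod_\alpha|\alpha(x)|^{2k_\alpha}dx$ on $\fa$.
\end{itemize}
By Solomon's theorem \cite{solomon}, the algebra $\A(\fa)^W$ of invariant forms is freely generated by a set of basic invariants and their differentials.

\subsection{Dunkl operators}

The Dunkl operators
\be T_i=\partial_i+\sum_\alpha k_\alpha\,\alpha_i\,\frac{1-s_\alpha}{\alpha(x)}\ee
commute. We quote the following from \cite{dunkl91}. The formula $(f,g)_k=(f(T)g)(0)$ defines a $W$-invariant inner product on polynomials, for which $x_i$ and $T_i$ are adjoint. With $\Delta_k=\sum T_i^2$,
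\be\label{macd}(f,g)_k=\int(e^{-\Delta_k/2}f)(e^{-\Delta_k/2}g)\,d\nu_k.\ee
At $k=0$ this is the usual Gaussian formula for the Fischer product. There is a unique degree-preserving linear map $\mathcal V$ with $\mathcal V1=1$ and $T_i\mathcal V=\mathcal V\partial_i$. It commutes with $W$, and its definition gives
\be\label{inter}(f,\mathcal Vg)_k=(f,g)_0.\ee
We extend $(\cdot,\cdot)_k$, $\Delta_k$ and $\mathcal V$ to forms coefficient by coefficient.

\subsection{Jack superpolynomials}

Symmetric forms are the symmetric superpolynomials of \cite{DLM1,DLM2,DLM3}, with $\theta_i=dx_i$. Our $\lambda$ and $\lambda^-$ are called $\Lambda^\circledast$ and $\Lambda^*$ there.

Let $\mathsf m_\Lambda$ be the sum of the distinct permutations of $x^\lambda\bigwedge_{i\text{ marked}}dx_i/x_i$. In $N$ variables these forms are orthogonal for the Fischer product, and $\|\mathsf m_\Lambda\|_0^2=v_\Lambda(N)$. Their pull-backs under $x_i\mapsto x_i^2$ are also orthogonal, with squared norms $\tilde v_\Lambda(N)$.

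Let $p_\Lambda$ be the product of $p_{\lambda_i}$ over unmarked rows and of $dp_{\lambda_i}$ over marked rows. In infinitely many variables, declare these forms orthogonal, with
\be\label{hall}[p_\Lambda,p_\Lambda]=\gamma^{\ell(\lambda)}\prod_au_a!\prod_i\lambda_i\prod_{i\text{ marked}}\lambda_i.\ee
This is the Fock product in which the generators $p_a$ and $dp_a$ have squared norms $\gamma a$ and $\gamma a^2$. Since $\iota\,dp_a=ap_a$, the operators $d$ and $\iota$ are adjoint for it.

For marked partitions with the same size and the same number of marks, write $(\mu,R')\le(\lambda,R)$ if $\mu\le\lambda$ and $\mu^-\le\lambda^-$ in dominance order. We quote four facts, valid for $\gamma>0$.

\begin{itemize}
\item[(J1)] There is a unique orthogonal basis $P_\Lambda=\sum_{\Theta\le\Lambda}b_{\Lambda\Theta}\mathsf m_\Theta$ with $b_{\Lambda\Lambda}=1$, and $[P_\Lambda,P_\Lambda]=j_\Lambda$ \cite{DLM1,DLM2}. In $N$ variables, those with $\ell(\lambda)\le N$ form a basis and the others vanish. Without marks, $P_\Lambda$ is the monic Jack polynomial $P_\lambda$.

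\item[(J2)] The non-symmetric Jack polynomials $E_\eta$ are the joint eigenvectors of the type A operators $\xi_i=x_iT_i+k\sum_{j>i}s_{ij}$, whose joint spectrum is simple \cite{BF}. Let $\eta$ list first the $q$ marked rows of $\lambda^-$ and then the other $N-q$ rows. The coefficient of $dx_1\wedge\cdots\wedge dx_q$ in $P_\Lambda$ is a combination of the $E_{w\eta}$ with $w\in S_q\times S_{N-q}$ \cite{DLM1}.

\item[(J3)] If $R\neq\emptyset$, then $\iota P_\Lambda$ is a nonzero combination of the $P_\Theta$ obtained by erasing one mark of $\Lambda$. This is the Pieri rule for the operator called $q^\perp$ in \cite{DLM3}.

\item[(J4)] Let $\lambda\vdash n$. In type A, $\|P_\lambda\|_k^2=\gamma^{-n}c_\lambda^\gamma(N)j_\lambda$. For signed permutations with $k=1$, $\|P_\lambda(x^2)\|_k^2=4^nc^1_\lambda(N)c^1_\lambda(N+1/2)j_\lambda$. These formulas restate the ${}_0F_0$ and ${}_0F_1$ expansions of the generalized Bessel functions \cite{BF,rosler}.
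\end{itemize}

\section{Lie groups}

\subsection{The Haar average on forms}

Write $\res$ for the pull-back of forms from $\fp$ to $\fa$, and identify vectors with covectors. Call a $K$-invariant form on $\fp$ \emph{basic} if its value at each point of $\fa$ lies in $\wedge\fa$.

A basic form is determined by its restriction to $\fa$. Invariant polynomials and their differentials are basic. Solomon's theorem therefore shows that every $\eta\in\A(\fa)^W$ has a unique basic extension $\hat\eta$, and that basic forms are generated by invariant polynomials and their differentials. The extension commutes with $d$ and $\iota$.

\begin{lemma}\label{lap}
The Laplacian $\Delta$ of $\fp$, acting on coefficients, preserves basic forms.
\end{lemma}

\begin{proof}
Let $f,g$ be invariant polynomials. Clearly $\Delta f$, $\Delta df=d\Delta f$ and $\nabla f\cdot\nabla g$ are basic. By the Leibniz rule it remains to examine the invariant forms
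\[\sum_l\partial_lf\,\partial_ldg\qquad\text{and}\qquad\sum_l\partial_ldf\wedge\partial_ldg.\]
In terms of Hessians, the first is $H_g\nabla f$ and the second has matrix $H_fH_g-H_gH_f$.

Fix a regular point $x\in\fa$. The gradients map $\fa$ into itself, so the Hessians at $x$ preserve $\fa$. Thus $H_g\nabla f\in\fa$.

The space $\fa^\perp$ is spanned by vectors $Z'$ for which there are a root $\alpha$ and an element $Z\in\mathfrak k$ with $[Z,y]=\alpha(y)Z'$ for all $y\in\fa$. Equivariance of the gradient gives $H_f[Z,x]=[Z,\nabla f(x)]$, that is,
\[H_fZ'=\frac{\alpha(\nabla f(x))}{\alpha(x)}\,Z'.\]
The same vectors are eigenvectors of $H_g$, so the commutator vanishes on $\fa^\perp$. Both forms therefore take values in $\wedge\fa$ at regular points, and by continuity on all of $\fa$.
\end{proof}

\begin{lemma}\label{norms}
For $\eta\in\A(\fa)^W$ and every $K$-invariant form $\omega$, basic or not,
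\be(\hat\eta,\omega)_0=(\eta,\res\omega)_k.\ee
\end{lemma}

\begin{proof}
The pointwise inner product $\hat\zeta\cdot\omega$ is a $K$-invariant function, equal to $\zeta\cdot\res\omega$ on $\fa$. Hence, for all invariant $\zeta$ and $\omega$,
\be\label{polar}\int\hat\zeta\cdot\omega\,d\nu=\int\zeta\cdot\res\omega\,d\nu_k.\ee

We may assume that $\eta$ and $\omega$ have the same bidegree. By Lemma~\ref{lap}, $e^{-\Delta/2}\hat\eta=\hat\zeta$, where $\zeta-\eta$ has coefficients of lower degree. The form $e^{-\Delta/2}\hat\eta$ is orthogonal in $L^2(\nu)$ to all forms of lower degree. By (\ref{polar}), $\zeta$ is then orthogonal in $L^2(\nu_k)$ to all invariant forms of lower degree. These two properties determine $\zeta$, and (\ref{macd}) shows that $e^{-\Delta_k/2}\eta$ has both. So $\zeta=e^{-\Delta_k/2}\eta$.

Using orthogonality to lower degrees once more, on each side,
\[(\hat\eta,\omega)_0=\int\hat\zeta\cdot\omega\,d\nu=\int\zeta\cdot\res\omega\,d\nu_k=(\eta,\res\omega)_k.\qedhere\]
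\end{proof}

Let $\Pi$ denote averaging over $K$. For any $\phi\in\A(\fa)$, the form $\langle M^*\rangle\phi=\res\Pi\pr^*\phi$ is $W$-invariant. The operators $\res$ and $\pr^*$ are adjoint. Lemma~\ref{norms} thus gives, for invariant $\eta$,
\be\label{key}(\eta,\langle M^*\rangle\phi)_k=(\hat\eta,\Pi\pr^*\phi)_0=(\hat\eta,\pr^*\phi)_0=(\eta,\phi)_0.\ee
Comparison with (\ref{inter}) yields
\be\label{MV}\langle M^*\rangle\phi=\mathcal V\,\frac1{|W|}\sum_{w\in W}w^*\phi.\ee
Taking the trace in (\ref{key}), we also get
\be\label{trace}\langle h_p(M)e_q(M)\rangle=\sum_\eta\frac{\|\eta\|_0^2}{\|\eta\|_k^2},\ee
where $\eta$ runs over any basis of $\A^{p,q}(\fa)^W$ that is orthogonal for $(\cdot,\cdot)_k$.

\subsection{The random walk}

\begin{proof}[Proof of Theorem~\ref{duality}]
Put $L=\sum_\alpha k_\alpha(1-s_\alpha)$. On polynomials of degree $p$ we have $\sum x_iT_i=p+L$. So, for $f$ homogeneous of degree $p\ge1$,
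\be\label{rec}\mathcal Vf=(p+L)^{-1}\sum_ix_i\,\mathcal V\partial_if.\ee
Since $L\ge0$, this recursion and $\mathcal V1=1$ determine $\mathcal V$.

Let $w'_t$ be the walk started at the identity. Set $x_t=w'_tx$ and $y_t=\int_t^\infty e^{t-u}x_u\,du$. The process $x_t$ has generator $-L$. Integrating the derivative of $f(e^{-t}y_t)$ gives
\[f(y_0)=\int_0^\infty e^{-pt}\,x_t\cdot\nabla f(y_t)\,dt.\]
By the Markov property at time $t$, the operator $f\mapsto\langle f(y_0)\rangle$ satisfies (\ref{rec}). Therefore $\mathcal Vf(x)=\langle f(y_0)\rangle$.

The rates are invariant under conjugation, so we may take $w_t=w_0w'_t$ with $w_0$ independent of $w'$. Then (\ref{MV}) reads
\[\langle f(Mx)\,M^*dx_I\rangle=\langle f(Bx)\,w_0^*dx_I\rangle,\]
which is (\ref{dual}). To get (\ref{ratio}), multiply by ${\rm Sym}^pY\otimes\wedge^q(-X)$, take the trace, and sum over $p$ and $q$. The series converge uniformly because $M$ and $B$ are contractions.
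\end{proof}

\subsection{Orthogonal and unitary groups}

We prove (\ref{momA}). The argument covers $M_+$ as well.

The operators $\xi_i$ are self-adjoint for $(\cdot,\cdot)_k$, so the $E_\eta$ are orthogonal for this product. The product of two symmetric $q$-forms is $\binom Nq$ times the product of their coefficients of $dx_1\wedge\cdots\wedge dx_q$. Different marked partitions give different orbits of $S_q\times S_{N-q}$ in (J2). Hence the $P_\Lambda$ are orthogonal for $(\cdot,\cdot)_k$.

To find their norms, suppose that $\Lambda$ has a mark. By (J3) there is a $\Theta$, with the same $\lambda$ and one mark fewer, such that $P_\Theta$ has a coefficient $a\ne0$ in $\iota P_\Lambda$. Let $a'$ be the coefficient of $P_\Lambda$ in $dP_\Theta$. The operators $d$ and $\iota$ are adjoint for $[\cdot,\cdot]$. By Lemma~\ref{norms}, they are also adjoint for $(\cdot,\cdot)_k$ on invariant forms. Therefore
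\be\label{step}a\,j_\Theta=a'j_\Lambda,\qquad a\|P_\Theta\|_k^2=a'\|P_\Lambda\|_k^2.\ee
So $\|P_\Lambda\|_k^2/j_\Lambda$ does not depend on the marks, and (J4) gives
\be\label{normA}\|P_\Lambda\|_k^2=\gamma^{-|\lambda|}c^\gamma_\lambda(N)\,j_\Lambda.\ee
On the other hand, $\|P_\Lambda\|_0^2=\sum_\Theta b_{\Lambda\Theta}^2v_\Theta(N)$. Substituting both norms in (\ref{trace}) and using (\ref{newton}) proves (\ref{momA}).

\subsection{Symplectic group}

It remains to treat $M_-$. By Solomon's theorem, the forms invariant under signed permutations are the pull-backs of symmetric forms under $x_i\mapsto z_i=x_i^2$. Their total degree is even, so the odd moments vanish.

Consider the forms $P_\Lambda(x^2)$ with $\gamma=1$. Their coefficients of $dx_1\wedge\cdots\wedge dx_q$ have the shape $x_1\cdots x_qf(z)$. Let $s^-_{ij}$ be the reflection $(x_i,x_j)\mapsto(-x_j,-x_i)$, and let $T_i$ now be the Dunkl operators for signed permutations. The self-adjoint operator
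\[x_iT_i+\sum_{j>i}(s_{ij}+s^-_{ij})\]
preserves this shape. It acts on $f$ as $2\xi_i+3$ if $i\le q$, and as $2\xi_i$ otherwise, with $\xi_i$ taken in the variables $z$.

Indeed, each $j\neq i$ contributes $2z_i(1-s_{ij})/(z_i-z_j)$, and each $j>i$ contributes an additional $2s_{ij}$. The latter comes from the sum when $i,j\le q$ or $i,j>q$, and from $x_iT_i$ when $i\le q<j$. The derivative and the sign change of $x_i$ give $2z_i\partial/\partial z_i$ and the constant.

By (J2), the forms $P_\Lambda(x^2)$ are again orthogonal. The Euler field in $x$ is twice the Euler field in $z$, so the second equation of (\ref{step}) acquires a factor $2$ on the left. With (J4) we obtain
\be\label{normC}\|P_\Lambda(x^2)\|_k^2=2^{|R|}4^{|\lambda|}c^1_\lambda(N)\,c^1_\lambda(N+1/2)\,j_\Lambda.\ee
Now (\ref{trace}) and (\ref{newton}) give (\ref{momC}). This completes the proof of Theorem~\ref{moments}.\qed

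\section{Determinants and circular ensembles}

In this section we prove Theorem~\ref{dets}.

\subsection{Unitary group}

Let $\fa_0$ be the space of traceless real diagonal matrices, and let $q<N$. We regard $\wedge^q\fa_0$ as a subspace of $(\mathbb C^N)^{\otimes q}\otimes(\mathbb C^{N*})^{\otimes q}$.

All contractions vanish on this subspace. A contraction within one factor gives a trace, which is zero. A contraction between two factors gives a product of commuting matrices, which is removed by antisymmetry.

Under $U(N)\times S_q\times S_q$, the tensors with vanishing contractions decompose as
\[\bigoplus_{\lambda,\mu\vdash q,\ \ell(\lambda)+\ell(\mu)\le N}V_{\lambda,\mu}\otimes S^\lambda\otimes S^\mu,\]
where $V_{\lambda,\mu}$ has highest weight $(\lambda_1,\lambda_2,\ldots,-\mu_2,-\mu_1)$ \cite{koike}. Antisymmetry selects $\mu=\lambda'$, with multiplicity one. Thus
\be\wedge^q\fa_0\subset\bigoplus_{\lambda\vdash q}V_{\lambda,\lambda'},\qquad D_\lambda:=\dim V_{\lambda,\lambda'}=\prod_{(i,j)\in\lambda}\frac{N^2-h_{ij}^2}{h_{ij}^2},\ee
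where the dimension is a special case of the formulas of El Samra and King \cite{EK}.

The projector $Q_\lambda$ on $V_{\lambda,\lambda'}$ is the central idempotent of $S^\lambda$, acting on the first $q$ tensor slots. Elements of $\wedge^q\fa_0$ only involve products of matrix units $E_{i_1i_1}\otimes\cdots\otimes E_{i_qi_q}$ with distinct indices. A nontrivial permutation of the first slots therefore maps $\wedge^q\fa_0$ into its orthogonal complement. Only the identity permutation contributes, and
\be\label{pl}(\xi,Q_\lambda\xi')={\rm Pl}(\lambda)\,(\xi,\xi'),\qquad\xi,\xi'\in\wedge^q\fa_0.\ee

The minors of $M'$ are the matrix elements $(\xi_I,U\cdot\xi_{I'})$ in an orthonormal basis of $\wedge^q\fa_0$. The representations $V_{\lambda,\lambda'}$ are pairwise inequivalent, also for different $q$. Schur orthogonality and (\ref{pl}) show that different minors are orthogonal, and that each minor of order $q$ has mean square
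\[\sum_{\lambda\vdash q}\frac{{\rm Pl}(\lambda)^2}{D_\lambda}=q!N^{-2q}\kappa_q.\]
Part (a) follows by expanding in minors.

\subsection{Symmetric spaces AI and AII}

Let $\tau(Y)=JY^TJ^{-1}$. For $U=VJV^T$ and diagonal $x$, we have $UxU^\dagger=V\tau(V^\dagger xV)V^\dagger$. The map $\wedge^q\tau$ exchanges $V_{\lambda,\lambda'}$ and $V_{\lambda',\lambda}$. Schur's lemma and (\ref{pl}) give
\be\label{tw}\langle e_q(M')\rangle=\binom{N-1}q\sum_{\lambda=\lambda'\vdash q}{\rm Pl}(\lambda)\,\frac{t_\lambda}{D_\lambda},\ee
where $t_\lambda$ is the trace of $\wedge^q\tau$ on $V_{\lambda,\lambda}$.

Take $J$ antidiagonal, with entries $J_{i,N+1-i}=(-1)^i$. This gives AI for odd $N$ and AII for even $N$, and $-\tau$ is the diagram automorphism of $\mathfrak{sl}_N$. The highest weight vector of $V_{\lambda,\lambda}$ is $\bigwedge_{(i,j)\in\lambda}E_{i,N+1-j}$. Under $\wedge^q\tau$ it acquires a factor $\epsilon$ for each diagonal cell, and a factor $-1$ for each cell with $i<j$.

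By Jantzen's twisted character formula \cite{KLP}, $t_\lambda$ equals this sign times the dimension of the representation with highest weight $\lambda$ of $\mathfrak{sp}_{N-1}$ (odd $N$) or $\mathfrak{so}_{N+1}$ (even $N$). For self-conjugate $\lambda$, the dimension formulas of \cite{EK} then give
\be t_\lambda=\prod_i\frac{\epsilon N-h_{ii}}{h_{ii}}\prod_{i<j}\frac{h_{ij}^2-N^2}{h_{ij}^2}.\ee
Substitution in (\ref{tw}) yields (\ref{circ}).

There remains AI with even $N$. By the Weingarten formula for AI \cite{matsumoto}, $\langle e_q(M')\rangle$ is a single rational function of $N$ for $N>q$. The identity for odd $N$ therefore extends to even $N$.\qed

\section{The combinatorial problems}

We now prove Theorem~\ref{enum}. The Weingarten expansion of (\ref{momA}) is only one linear combination of the numbers $F_n(m,\mu)$. To separate them, we replace $U$ by $X=USV$, where $U$ and $V$ are independent and Haar distributed and $S$ is positive diagonal. Both sides of (\ref{enumeq}) are polynomials in $N$, so we may assume $N\ge n$.

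The real or complex general linear group acts on $\fp$ by $Y\mapsto gYg^\dagger$, and hence on forms. Its irreducible constituents in total degree $n$ that have a $K$-fixed vector are labelled by $\lambda\vdash n$. Up to duality, they are the Schur modules $\mathbb S_{2\lambda}$ in the real case and $\mathbb S_\lambda\otimes\overline{\mathbb S_\lambda}$ in the complex case. In each of them the fixed vector is unique up to a scalar, and the spherical function at $S$ is
\[\varphi_\lambda(S)=P_\lambda(S^2)/P_\lambda(1^N)\]
\cite[Ch.~VII]{macdonald}. So the $K$-invariant forms split into orthogonal pieces $\I_\lambda$. Pull-back by $S$, followed by $\Pi$, acts on $\I_\lambda$ as the scalar $\varphi_\lambda(S)$.

\begin{lemma}\label{iso}
If $\Lambda=(\lambda,R)$, then $\hat P_\Lambda\in\I_\lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal F_\lambda$ be the span of the $\mathsf m_{(\mu,R')}$ with $\mu\le\lambda$ and any marks. It is also the span of the corresponding $P_{(\mu,R')}$. Restriction to $\fa$ commutes with the action of positive diagonal matrices. Considering weights, we get $\res\I_\lambda\subset\mathcal F_\lambda$.

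For each $\mu\le\lambda$ take the product $\prod_je_{\mu'_j}$ of elementary symmetric polynomials. For each distinct column length, replace at most one factor by its differential. The resulting forms lie in $\mathcal F_\lambda$, and they are independent by Solomon's theorem. Distinct column lengths correspond to corners, so their number is $\dim\mathcal F_\lambda$ and they form a basis.

Now $\hat e_a$ and $d\hat e_a$ lie in $\I_{(1^a)}$. The highest weights in a tensor product are dominated by the sum of the highest weights of the factors. It follows that $\hat P_\Lambda\in\bigoplus_{\mu\le\lambda}\I_\mu$.

Finally, let $\omega\in\I_\mu$ with $\mu<\lambda$. Then $\res\omega\in\mathcal F_\mu$, and Lemma~\ref{norms} gives $(\hat P_\Lambda,\omega)_0=(P_\Lambda,\res\omega)_k=0$.
\end{proof}

Let $M_X$ have entries $|X_{ij}|^2$. By Lemma~\ref{iso}, the computation (\ref{key}) becomes
\[(P_\Lambda,\langle M_X^*\rangle\phi)_k=\varphi_\lambda(S)\,(P_\Lambda,\phi)_0.\]
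Therefore
\be\label{bi1}\langle\tr M_X^n\rangle=\sum_{\lambda\vdash n}\frac{\varphi_\lambda(S)}{c^\gamma_\lambda(N)}\,\Phi^\gamma_\lambda(N).\ee

We compare this with the Weingarten calculus. The Weingarten function is $\sum_\lambda\varepsilon_\lambda(\mu)/c_\lambda^\gamma(N)$, where
\[\varepsilon_\lambda(\mu)=\frac{d_\lambda\chi_\lambda(\mu)}{n!}\quad\text{(unitary)},\qquad\varepsilon_\lambda(\mu)=\frac{d_{2\lambda}\,\omega_\lambda(\mu)}{(2n-1)!!}\quad\text{(orthogonal)}.\]
Here $d_\lambda$ and $\chi_\lambda$ are dimensions and characters of symmetric groups, and $\omega_\lambda$ is the zonal spherical function. The integration formula for $X$ is the same as for $U$, with each term of this sum multiplied by $\varphi_\lambda(S)$ \cite{CMS}. Summing over matrix indices, as in \cite[Sec.~5]{ON}, gives
\be\label{bi2}\langle\tr M_X^n\rangle=\sum_{\lambda\vdash n}\frac{\varphi_\lambda(S)}{c^\gamma_\lambda(N)}\sum_{m,\mu}F_n(m,\mu)N^m\varepsilon_\lambda(\mu).\ee

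The functions $\varphi_\lambda$ are linearly independent, so the inner sum in (\ref{bi2}) equals $\Phi^\gamma_\lambda(N)$. Multiply this equality by $J_\lambda^\gamma$ and sum over $\lambda$. The Frobenius formula and its zonal analogue \cite{macdonald} say that $p_\mu=\sum_\lambda\varepsilon_\lambda(\mu)J^\gamma_\lambda$, and (\ref{enumeq}) follows.\qed

\medskip
As an illustration, take $n=3$ and put $N_2=N(N-1)$ and $N_3=N(N-1)(N-2)$. Then
\[
\begin{array}{c|ccc}
 &\Phi_{(3)}&\Phi_{(2,1)}&\Phi_{(1^3)}\\ \hline
\gamma=1&6N+2N_2+\frac16N_3&N_2+\frac23N_3&\frac16N_3\\[3pt]
\gamma=2&15N+\frac95N_2+\frac1{15}N_3&\frac65N_2+\frac35N_3&\frac13N_3
\end{array}
\]
and the right side of (\ref{enumeq}) becomes, respectively,
\begin{align*}
&(5N+N^3)p_1^3+(12N+6N^2)p_2p_1+(9N+3N^2)p_3,\\
&(14N+N^3)p_1^3+(78N+12N^2)p_2p_1+(108N+12N^2)p_3.
\end{align*}
The coefficients agree with the tables $F_3^U$ and $F_3^O$ found by computer in \cite{ON}.

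\section{Large $N$ asymptotics and cancellations}

In this section we prove Theorem~\ref{asym}.

\subsection{Moments}

In type A, formula (\ref{trace}) also applies to traceless matrices, where it computes averages for $M'$. A basis of invariant forms on $\fa_0$ is given by the restrictions $p'_\Lambda$ of those $p_\Lambda$ that have no row of length $1$.

By (\ref{normA}), in total degree $n$ the quadratic form $(\cdot,\cdot)_k$ lies between $(1\pm C/N)(kN)^n[\cdot,\cdot]$, with $C$ depending on $n$. Since $\fa$ is the orthogonal sum of $\fa_0$ and a line fixed by $W$, the norm on $\fa_0$ is the quotient norm modulo the ideal generated by $p_1$ and $dp_1$. This ideal is spanned by some of the $p_\Lambda$, so the same comparison holds for the basis $p'_\Lambda$. Hence
\be\langle h_{n-q}(M')e_q(M')\rangle=\frac{1+O(1/N)}{(kN)^n}\sum_{\Lambda}\frac{\|p'_\Lambda\|_0^2}{[p_\Lambda,p_\Lambda]},\ee
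where $\Lambda$ has size $n$, has $q$ marks, and has no row of length $1$.

On $\fa_0$ the coordinate functions have inner products $\delta_{ij}-1/N$. The Fischer norm of $p'_\Lambda$ is a signed sum over pairings of linear factors. Each pairing defines a bipartite multigraph on two copies of the rows of $\lambda$.

For each edge, choose either the term $\delta_{ij}$ or the term $-1/N$. The second choice deletes the edge, which creates at most one new free index. So a graph with $c$ components contributes $O(N^c)$.

The maximum $c=\ell(\lambda)$ is reached only when each row is paired entirely with an identical row. All edges are then multiple, and deletions lower the order. A row of length $a$ contributes $Na!$ if it is unmarked and $Na\cdot a!$ if it is marked. Permuting equal unmarked rows gives the factor $\prod u_a!$. Dividing by (\ref{hall}), we obtain
\be\label{lead}\langle h_{n-q}(M')e_q(M')\rangle=\sum_{\lambda\vdash n,\ \lambda_i\ge2}\binom{r(\lambda)}q(kN)^{\ell(\lambda)-n}\prod_i(\lambda_i-1)!\ \big(1+O(1/N)\big),\ee
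where $r(\lambda)$ is the number of distinct parts of $\lambda$.

The sum $\sum_q(-1)^{q-1}q\binom rq$ equals $1$ for $r=1$ and vanishes for $r\ge2$. In (\ref{newton}), the leading term of every non-rectangular partition therefore cancels.

For even $n$, the unique longest partition in (\ref{lead}) is $(2^{n/2})$, and it gives $(kN)^{-n/2}$. For odd $n\ge5$ it is $(3,2,\ldots,2)$, and its term of order $N^{-(n+1)/2}$ cancels. This explains why the values of $m_5$ in \cite{ON} are of order $N^{-4}$.

For $M_-$ and even $n$, the same argument applies with (\ref{normC}), and no quotient is needed. The dominant one-form is $d|x|^n$, whose ratio of norms is asymptotic to $(2N)^{-n/2}$. Adding the contribution of $M_+$ completes part (a).

\subsection{Characteristic polynomials}

We claim that, uniformly in $0\le q<N$,
\be\label{kap}\kappa_q=e^{3q^2/(2N^2)}+o(1).\ee
Let $\lambda$ be Plancherel distributed, let $H$ be its largest hook length, and put $Z=-\sum\log(1-h_{ij}^2/N^2)$. Then $\kappa_q$ is the average of $e^Z$.

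A partition of $q$ has at most $q/h$ hooks of length $h$. Hence, with an absolute constant $C$,
\[Z\le\sum_{h\le H}\frac Nh\,\big|\log(1-h^2/N^2)\big|\le\frac{CH^2}N\le CH.\]
The union bound for increasing subsequences gives ${\rm Pl}(\lambda_1\ge l)\le(e^2N/l^2)^l$, and the same holds for $\lambda_1'$. So, for a large constant $A$, the event $H>A\sqrt N$ contributes $o(1)$ to $\kappa_q$.

On the complementary event, $Z$ is bounded and equals $N^{-2}\sum h_{ij}^2+O(1/N)$. We have $\sum h_{ij}^2=q^2+\sum(j-i)^2$ \cite[Ch.~I]{macdonald}. The last sum is the eigenvalue on $S^\lambda$ of the sum of the squares of the Jucys--Murphy elements. That element equals $\binom q2$ plus the sum of all $3$-cycles. So $\sum(j-i)^2$ has Plancherel mean $\binom q2$ and variance $O(q^3)$. This proves (\ref{kap}).

The function $C_G$ is given by (\ref{two}) with every $\kappa_q$ replaced by $1$. Use the terms of $C_G(z,z)$, normalized, as a probability distribution for $q$. Then $N-1-q$ is a Poisson variable of parameter $N^2|z|^2$, conditioned to be at most $N-1$. Thus $q/N-(1-N|z|^2)_+$ tends to zero in probability, uniformly in $z$.

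By (\ref{kap}), the mean square of $\kappa_q-e^{\frac32(1-N|z|^2)_+^2}$ under this distribution tends to zero uniformly. The Cauchy--Schwarz inequality applied to (\ref{two}) gives (\ref{gin}).\qed

\section{Conclusions}

Stochastic matrices induced from the classical compact groups have exactly computable spectral moments. The reason is that their average action on differential forms is the Dunkl intertwining operator. This fact also relates them to random walks on Weyl groups, and it solves the permutation problems attached to $\Sigma_U$ and $\Sigma_O$.

The method covers one determinant in the numerator and one in the denominator. For singular values in $\Sigma_U$, and for the circular ensembles, we have obtained only the average characteristic polynomial. Their higher moments, and those of the chiral ensembles, appear to require an extension of Lemma~\ref{norms} to several commuting matrices.

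\end{document}
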